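# TWO-SIDED REMAINDER ESTIMATES FOR THE BIAS OF GENERALIZED BERNSTEIN POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $x_{(1)}\le\dots\le x_{(n)}$ be the order statistics of an independent sample from a distribution $F$ on $[a,b]$. Let $Q$ be its quantile function, with $Q(0)=a$ and $Q(1)=b$. Write
$$p_{k,i}(t)=\binom ki t^i(1-t)^{k-i},\qquad (x)_j=x(x+1)\cdots(x+j-1),$$
and let $\|\cdot\|$ be the uniform norm on $[0,1]$.

Smooth estimators of $Q$ can be built from kernels [1] or from Bernstein polynomials [2]. Lee, Shevlyakov and Vilchevsky [3] estimate $\Psi(t)=\Phi(Q(t))$ by
$$\mathcal B_n(\Phi,t)=\sum_{i=0}^{n+1}\Phi(x_{(i)})p_{n+1,i}(t),\qquad x_{(0)}=a,\quad x_{(n+1)}=b.\tag{1}$$
Their main theorem says that, if $\Psi^{(4)}$ is bounded, then
$$E_F\{\mathcal B_n(\Phi,t)\}=\Psi(t)+\frac{t(1-t)}{n+2}\Psi''(t)+o\Big(\frac1n\Big).\tag{2}$$

Since uniform order statistics have beta distributions, this expectation equals $T_n\Psi(t)$, where
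$$T_nf(t)=f(0)(1-t)^{n+1}+f(1)t^{n+1}+n\sum_{i=1}^np_{n+1,i}(t)\int_0^1p_{n-1,i-1}(u)f(u)\,du.\tag{3}$$
This is the genuine Bernstein–Durrmeyer operator of degree $n+1$, due to Chen and to Goodman and Sharma. Put $Df=t(1-t)f''$ and $\mu_k=k(k+1)$. The following properties are known [4, 5], and also follow from the computation in the proof of Theorem 4:

(T1) $T_k$ is positive, $T_kf=f+Df/(k+2)$ for polynomials of degree at most 2, and $\|T_kf-f\|\to0$ for $f\in C[0,1]$;

(T2) $DT_kf=\mu_k(T_{k-1}f-T_kf)$ for $k\ge1$ and integrable $f$;

(T3) $T_kDf=DT_kf$ for polynomials $f$;

(T4) $T_k$ does not raise degrees, and $T_kt^j$ has degree $j$ exactly when $j\le k+1$.

Thus (2) is a Voronovskaya formula. For $\Psi\in C^2[0,1]$, its remainder has been bounded from above through moduli of smoothness of $\Psi''$ [7, 8]. Complete expansions for operators of Durrmeyer type are given in [9, 10]. For the related sample-mean operators, Volkov [11] has upper bounds of every order, shown to be sharp by examples.

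Less is known about lower bounds for an individual function. Parvanov and Popov [5] estimated the bias $\|T_n\Psi-\Psi\|$ itself from both sides at each $n$; this is a strong converse inequality of type A in the sense of [12]. For bias-corrected Durrmeyer operators, the converse inequalities in [13, 14] involve two different degrees. The work closest to ours is that of Draganov and Gadjev [15], who characterized the rate in the first-order Voronovskaya formula for the classical Bernstein operator. For that operator, a pointwise converse under a hypothesis on a whole interval goes back to [16].

We estimate the remainder in (2), and in its continuation to any order $r$, from both sides at each single $n$. The only assumption is that $\Psi$ lies in a class $W^r$ defined below, and it is necessary for a uniform expansion of order $r$ with continuous coefficients. The constants are explicit and asymptotically best possible (Theorem 1), and the remainder is equivalent to a modulus of smoothness (Theorem 2). For integrable $\Psi$, we also find a necessary and sufficient condition for (2) to hold within distance of order $n^{-1/2}$ of one interior point (Theorem 3). Theorem 4 treats the other three polynomials of [3].

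The existence of the expansions for smooth $\Psi$ is not new. To our knowledge, the two-sided estimates and the one-point converse are. Summing (T2) over $k$ is an idea from [5, 6], and measuring smoothness by a resolvent is standard in semigroup theory [17]. The new step is the factorization (14).

## 2. The remainder for the Bernstein-type polynomials of order statistics

Let $W^1$ consist of the functions $f\in C[0,1]\cap C^2(0,1)$ such that $Df$ tends to zero at both endpoints. Put $W^{r+1}=\{f\in W^1: Df\in W^r\}$. Then $C^{2r}[0,1]\subset W^r$.

Suppose that $h\in C[0,1]$, that $h'$ is locally absolutely continuous in $(0,1)$, and that $Dh$ is essentially bounded. Green's formula gives
$$h(t)-T_0h(t)=-\int_0^1\frac{\min(t,u)-tu}{u(1-u)}Dh(u)\,du,\qquad \|h-T_0h\|\le\int_0^1|Dh|.\tag{4}$$
Every polynomial vanishing at 0 and 1 equals $Dp$ for a polynomial $p$ with prescribed endpoint values. Hence, by (4), $f\in W^1$ and $Df=g$ if and only if there are polynomials $f_j$ with $f_j\to f$ and $Df_j\to g$ uniformly. In particular, $D$ is closed on $W^1$, and (T3) holds on $W^1$.

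Put $L_0=I$, $L_{j+1}=(D+\mu_j)L_j$, and
$$c_j=\frac1{j!\,(n+2)_j},\qquad R_{n,r}\Psi=E_F\{\mathcal B_n(\Phi,\cdot)\}-\sum_{j=0}^rc_jL_j\Psi .\tag{5}$$
Thus $L_1\Psi=t(1-t)\Psi''$, $L_2\Psi=(t^2(1-t)^2\Psi''')'$, and $R_{n,1}\Psi$ is the remainder in (2).

**Theorem 1.** *Let $n,r\ge1$, $\Psi\in W^r$ and $g=L_r\Psi$. The equation*
$$rn\,y-t(1-t)y''=r(n+r+1)\,g\tag{6}$$
*has exactly one solution $y\in W^1$, and*
$$\|R_{n,r}\Psi-c_r(y-g)\|\le\varepsilon\,c_r\|y-g\|,\qquad \varepsilon=\frac{n+r+1}{(n+1)(r+1)}\le\frac34.\tag{7}$$
*Consequently,*
$$(1-\varepsilon)\,c_r\|y-g\|\le\|R_{n,r}\Psi\|\le(1+\varepsilon)\,c_r\|y-g\|.\tag{8}$$
*For fixed $r$ and $n\to\infty$, the best possible factors in (8) have the same limits as $1-\varepsilon$ and $1+\varepsilon$, namely $r/(r+1)$ and $(r+2)/(r+1)$.*

**Proof.** Fix $n$. For $j\ge0$ and $k\ge n+j$, put
$$\pi_j(k)=\prod_{i=1}^j\frac{k-n-i}{k-i},\qquad A_j=\sum_{k>n+j}\frac{\pi_j(k)}{\mu_k}T_k,\qquad \tau_j=j(n+j+1).$$
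Here $0\le\pi_j(k)\le1$ and $\pi_j(k)\to1$ as $k\to\infty$. The series converges in operator norm, because $\|T_k\|=1$.

We first show that $A_j$ maps $C[0,1]$ into $W^1$ and that
$$DA_0=T_n-I,\qquad (D+\mu_j)A_j=\tau_jA_{j-1}-I\quad(j\ge1).\tag{9}$$
The first relation follows by telescoping (T2), since $D$ is closed. For $j\ge1$ and $k\ge n+j$, we have
$$\pi_j(k+1)=\frac{k-n}{k}\pi_{j-1}(k),\qquad \pi_j(k)=\frac{k-n-j}{k-j}\pi_{j-1}(k),$$
and $\mu_k-\mu_j=(k-j)(k+j+1)$. Therefore
$$\begin{aligned}\pi_j(k+1)-\frac{\mu_k-\mu_j}{\mu_k}\pi_j(k)&=\frac{\pi_{j-1}(k)}{\mu_k}\big[(k-n)(k+1)-(k+j+1)(k-n-j)\big]\\&=\tau_j\frac{\pi_{j-1}(k)}{\mu_k}.\end{aligned}\tag{10}$$
By (T2), (10) and $\pi_j(n+j)=0$, summation by parts gives
$$(D+\mu_j)\sum_{k=n+j+1}^{N}\frac{\pi_j(k)}{\mu_k}T_kf=\tau_j\sum_{k=n+j}^{N}\frac{\pi_{j-1}(k)}{\mu_k}T_kf-\pi_j(N+1)T_Nf.$$
Letting $N\to\infty$ proves (9). By (T3), we also have $DA_j=A_jD$ on $W^1$.

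Apply (9) to the constant function 1. Since $A_j$ is positive, this gives $\mu_j\|A_j\|=\tau_j\|A_{j-1}\|-1$. Starting from $\|A_0\|=1/(n+1)$, we obtain
$$\|A_j\|=\sum_{k>n+j}\frac{\pi_j(k)}{k(k+1)}=\frac1{(j+1)(n+1)}.\tag{11}$$

Next we claim that $R_{n,j}\Psi=c_j(D+\mu_j)A_jL_j\Psi$ for $0\le j\le r$. For $j=0$ this is (9). If it holds for $j-1$, then $R_{n,j-1}\Psi=c_{j-1}A_{j-1}L_j\Psi$, because $L_{j-1}\Psi\in W^1$. Since $c_{j-1}=\tau_jc_j$, it follows that
$$R_{n,j}\Psi=c_j(\tau_jA_{j-1}-I)L_j\Psi=c_j(D+\mu_j)A_jL_j\Psi,\tag{12}$$
as claimed.

Now introduce
$$P=\tau_r(A_{r-1}-A_r)=n\tau_r\sum_{k\ge n+r}\frac{\pi_{r-1}(k)}{(k-r)\mu_k}\,T_k.$$
Its coefficients are positive, and by (11) their sum is $\varepsilon$. Hence $\|P\|=\varepsilon<1$, and $I-P$ is invertible. As $\tau_r-\mu_r=rn$, relation (9) becomes
$$(rn-D)A_r=I-P.\tag{13}$$
Thus $y=\tau_rA_r(I-P)^{-1}g$ solves (6). Conversely, applying $A_r$ to (6) shows that every solution in $W^1$ satisfies $(I-P)y=\tau_rA_rg$. This proves uniqueness, and it also gives
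$$(I-P)(y-g)=\tau_rA_rg+Pg-g=\tau_rA_{r-1}g-g.$$
Comparing with (12), we arrive at
$$R_{n,r}\Psi=c_r(I-P)(y-g),\tag{14}$$
which implies (7) and (8).

It remains to examine the best factors. Since $Dt^j=\mu_{j-1}(t^{j-1}-t^j)$, there are polynomials $q_0=1$, $q_1=t$, $q_2,\dots$ with $\deg q_j=j$ and $Dq_j=-\mu_{j-1}q_j$. By (T1), (T3) and (T4), $T_kq_j$ is a multiple of $q_j$, and it is nonzero exactly when $j\le k+1$.

So $T_r$ is invertible on its range $\mathcal P_{r+1}$, the polynomials of degree at most $r+1$. The operator $\Pi=(T_r|_{\mathcal P_{r+1}})^{-1}T_r$ is a bounded projection. Its kernel $Z$ is the closed span of the $q_j$ with $j\ge r+2$.

For a polynomial $z\in Z$, the equation $L_{r+1}\Psi=(rn-D)z$ has a polynomial solution $\Psi$, and for this $\Psi$ we have $y-g=z$. By (14) and density, any admissible factors in (8) must therefore bound $\|(I-P)z\|/\|z\|$ for all nonzero $z\in Z$.

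Let $p$ be a multiple of $q_{r+2}$ with $\|p\|=p(t_0)=1$. Here $0<t_0<1$, because $p$ vanishes at the endpoints. As $n\to\infty$,
$$\|Pp-\varepsilon p\|\le\sup_{k>n}\|T_kp-p\|\to0.$$
Hence the ratio for $z=p$ tends to $r/(r+1)$.

For the upper factor, take a continuous function $e_\eta$ supported in $[t_0-\eta,t_0+\eta]$, with $0\le e_\eta\le1$ and $e_\eta(t_0)=1$. Keep $n$ fixed and let $\eta\to0$. Then $\|T_ke_\eta\|\to0$ for each $k$, so $\|\Pi e_\eta\|\to0$ and $\|Pe_\eta\|\to0$. For $z=p-2e_\eta+2\Pi e_\eta\in Z$, we get
$$\|z\|\to1,\qquad (I-P)z(t_0)\to-1-Pp(t_0).$$
The best upper factor is thus at least $1+Pp(t_0)$, which tends to $(r+2)/(r+1)$. Theorem 1 is proved.

**Example 1.** Let $F$ be uniform on $[0,1]$, $\Phi(u)=u^3$ and $r=1$. Then
$$R_{n,1}\Psi=\frac{6t(1-t)(1-2t)}{(n+2)(n+3)},\qquad y-g=\frac{12t(1-t)(1-2t)}{n+6}.$$
The first formula agrees with Example 1 of [3]. The ratio of $\|R_{n,1}\Psi\|$ to $c_1\|y-g\|$ is $\frac{n+6}{2(n+3)}$, while the lower factor in (8) is $\frac n{2(n+1)}$.

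We now express the size of the remainder without solving (6). The Ditzian–Totik modulus is
$$\omega(g,\delta)=\sup|g(t+v)-2g(t)+g(t-v)|,$$
where the supremum is over $0\le v\le\delta\sqrt{t(1-t)}$ with $t\pm v\in[0,1]$. In Theorem 2 and its proof, $C$ and the constants implied by $\asymp$ depend only on $r$.

**Theorem 2.** *Let $r\ge1$.*

*(a) For every $\Psi\in W^r$ and every $n\ge1$,*
$$\|R_{n,r}\Psi\|\asymp n^{-r}\inf_{\lambda\in\mathbb R}\omega\big(L_r(\Psi-\lambda t^{r+1}),\,n^{-1/2}\big).$$

*(b) Let $\Psi\in W^r$ and $0<\alpha\le2$. Then $\|R_{n,r}\Psi\|=o(n^{-r})$. This norm is $O(n^{-r-\alpha/2})$ if and only if $\omega(L_r\Psi,\delta)=O(\delta^\alpha)$. Moreover, $\liminf n^{r+1}\|R_{n,r}\Psi\|=0$ if and only if $\Psi\in\mathcal P_{r+1}$.*

*(c) If $\Psi,g_1,\dots,g_r\in C[0,1]$ and $\|T_n\Psi-\Psi-\sum_{j=1}^rc_jg_j\|=o(n^{-r})$, then $\Psi\in W^r$ and $g_j=L_j\Psi$.*

**Proof.** (a) Put $g=L_r\Psi$ and
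$$K_j(g,s)=\inf_{h\in W^1}\{\|g-h\|+s\|(D+\mu_j)h\|\},\qquad 0<s\le1.$$
By (9), (11) and (12), for every $h\in W^1$,
$$\begin{aligned}c_r^{-1}\|R_{n,r}\Psi\|&=\|(\tau_rA_{r-1}-I)(g-h)+A_r(D+\mu_r)h\|\\&\le\Big(2+\frac r{n+1}\Big)\|g-h\|+\frac{\|(D+\mu_r)h\|}{(r+1)(n+1)}.\end{aligned}$$
On the other hand, (6) says that $(D+\mu_r)y=\tau_r(y-g)$. Hence $K_r(g,1/n)\le(1+\tau_r/n)\|y-g\|$. Together with (8), these inequalities give
$$\|R_{n,r}\Psi\|\asymp n^{-r}K_r(g,1/n).\tag{15}$$

Let $q=L_rt^{r+1}$, which is a nonzero multiple of $q_{r+1}$. We need the inequality
$$\min_\lambda\|h-\lambda q\|\le C\|(D+\mu_r)h\|,\qquad h\in W^1.\tag{16}$$
To prove it, put $e=(D+\mu_r)h$ and $w_k=\prod_{i>k}(1-\mu_r/\mu_i)$ for $k\ge r$. The numbers $w_k$ are positive and increase to 1. By (T2) and (T3),
$$\frac{T_{k-1}h}{w_{k-1}}-\frac{T_kh}{w_k}=\frac{T_ke}{\mu_kw_{k-1}},\qquad k>r.$$
Summing over $k$, we see that $h_0=T_rh/w_r\in\mathcal P_{r+1}$ satisfies $\|h-h_0\|\le\|e\|/w_r$. Also $\|(D+\mu_r)h_0\|\le\|e\|/w_r$. The kernel of $D+\mu_r$ in the finite-dimensional space $\mathcal P_{r+1}$ is spanned by $q$, so (16) follows.

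For the minimizing $\lambda$ in (16), we have $\|D(h-\lambda q)\|\le C\|(D+\mu_r)h\|$. Thus
$$\inf_\lambda K_0(g-\lambda q,s)\le CK_r(g,s).$$
Conversely, for any $\lambda$ the function $g-\lambda q$ vanishes at both endpoints, so (4) gives $\|h\|\le\|g-\lambda q-h\|+\|Dh\|$. Hence
$$K_r(g,s)=K_r(g-\lambda q,s)\le(1+\mu_r)K_0(g-\lambda q,s).$$

It is now enough to know that $K_0(f,\delta^2)\asymp\omega(f,\delta)$ for $f\in C[0,1]$ and $0<\delta\le1$. Theorem 2.1.1 of [18] states this for $\delta\le\delta_0$, where $\delta_0$ is an absolute constant, with the infimum taken over all functions $h$ admitted in (4).

That infimum equals ours. Indeed, $Dh$ is an $L^1$ limit of polynomials that vanish at the endpoints and are bounded by $\operatorname{ess\,sup}|Dh|$, and then (4) applies. The range $\delta_0\le\delta\le1$ follows from the inequalities $K_0(f,\delta^2)\le\delta_0^{-2}K_0(f,\delta_0^2)$ and $\omega(f,\delta)\le4\|f-T_0h\|\le4(\|f-h\|+\|Dh\|)$. This proves (a).

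(b) The bound $\|h\|\le\|g\|+\|g-h\|$ gives $K_0(g,s)\le(1+\mu_r)K_r(g,s)+\mu_rs\|g\|$. Therefore
$$C^{-1}n^r\|R_{n,r}\Psi\|\le\omega(g,n^{-1/2})\le C\big(n^r\|R_{n,r}\Psi\|+\|g\|/n\big),\tag{17}$$
which yields the first two assertions.

Suppose that the lower limit is zero. Since $K_r(g,1/n)\ge K_r(g,1)/n$, relation (15) forces $K_r(g,1)=0$. By (16), $g$ is then a multiple of $q$. Hence $L_{r+1}T_k\Psi=0$, that is, $T_k\Psi\in\mathcal P_{r+1}$ for every $k$. So $\Psi\in\mathcal P_{r+1}$. For such $\Psi$ the remainder vanishes by (12).

(c) The operators $T_k$ commute, being diagonal in the basis $q_j$. Apply $T_k$ to the assumed expansion, and compare the result with the expansion of the polynomial $T_k\Psi$ given by (b). Since $c_j\sim n^{-j}/j!$, we obtain $T_kg_j=L_jT_k\Psi$. With $g_0=\Psi$, this reads $(D+\mu_{j-1})T_kg_{j-1}=T_kg_j$. Let $k\to\infty$. As $D$ is closed, $g_{j-1}\in W^1$ and $(D+\mu_{j-1})g_{j-1}=g_j$ for $1\le j\le r$. Theorem 2 is proved.

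**Example 2.** Under the hypothesis of [3], Theorem 2 shows that the uniform norm of the remainder in (2) has exact order $n^{-2}$, unless $\Psi$ is a polynomial of degree at most 2.

Now let $\Phi(u)=u$. For $Q(t)=t^\sigma$ with $1<\sigma<2$, the derivative $Q''$ is unbounded. Still, $Q\in W^1$, and $\omega(DQ,\delta)$ has order $\delta^{2\sigma-2}$. By (17), the remainder has exact order $n^{-\sigma}$. For $Q(t)=t+|t-\frac12|^3$, the modulus has order $\delta$, and the remainder has exact order $n^{-3/2}$.

We turn to the behavior near one point, where no global smoothness is needed.

**Theorem 3.** *Let $\Psi$ be integrable, $0<t_0<1$, $\beta>0$ and $\gamma\in\mathbb R$. Then*
$$\sup_{|t-t_0|\le\beta/\sqrt n}\Big|E_F\{\mathcal B_n(\Phi,t)\}-\Psi(t)-\frac{t(1-t)}{n+2}\gamma\Big|=o\Big(\frac1n\Big)\tag{18}$$
*if and only if, for some $\xi\in\mathbb R$,*
$$\Psi(t)=\Psi(t_0)+\xi(t-t_0)+\frac\gamma2(t-t_0)^2+o\big((t-t_0)^2\big),\qquad t\to t_0.\tag{19}$$

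**Proof.** By (T1), subtracting $\gamma(t-t_0)^2/2$ from $\Psi$ reduces the assertion to the case $\gamma=0$.

The sufficiency of (19) is the classical argument. After subtracting a linear function, for any $\delta>0$ there is $\eta>0$ such that $|\Psi(u)|\le\delta(u-t_0)^2$ for $|u-t_0|\le2\eta$. By (T1), these $u$ contribute to (3) at most
$$\delta\Big[(t-t_0)^2+\frac{2t(1-t)}{n+2}\Big]\le\frac{\delta(\beta^2+1)}n.$$
For the remaining $u$ and large $n$, we have $|u-t|\ge\eta$. Then, for each $i$, one of $|\frac i{n+1}-t|$ and $|\frac{i-1}{n-1}-u|$ is at least $\eta/3$. Hoeffding's inequality $p_{k,i}(t)\le e^{-2k(i/k-t)^2}$ shows that these $u$ contribute at most $n^2e^{-2(n-1)\eta^2/9}\int_0^1|\Psi|$. The endpoint terms are also exponentially small, and $|\Psi(t)|\le\delta\beta^2/n$. This gives (18).

Conversely, assume (18), and put
$$v_n=\frac1{d_n}\sum_{k=n+1}^{2n}\frac{T_k\Psi}{\mu_k},\qquad d_n=\sum_{k=n+1}^{2n}\frac1{\mu_k}\sim\frac1{2n}.$$
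On the interval $J_n=\{|t-t_0|\le\beta/\sqrt{2n}\}$, we have $T_k\Psi-\Psi=o(1/n)$ uniformly for $n\le k\le2n$. Hence, by (T2), uniformly on $J_n$,
$$v_n-\Psi=o(1/n),\qquad Dv_n=\frac{T_n\Psi-T_{2n}\Psi}{d_n}=o(1).$$
So $v_n''=o(1)$ on $J_n$, and the tangent to $v_n$ at $t_0$ approximates $\Psi$ on $J_n$ with error $o(1/n)$.

Take $n=4^j$. Let $\ell_j$ be this tangent, $\xi_j$ its slope, and $\rho_j$ the radius of $J_n$, so that $\rho_{j+1}=\rho_j/2$. There is a nonincreasing sequence $\delta_j\to0$ such that $|\Psi-\ell_j|\le\delta_j\rho_j^2$ for $|t-t_0|\le\rho_j$.

Comparing $\ell_j$ and $\ell_{j+1}$ at $t_0\pm\rho_{j+1}$ gives $|\xi_j-\xi_{j+1}|\le4\delta_j\rho_j$. Thus $\xi_j$ has a limit $\xi$, and $|\xi_j-\xi|\le8\delta_j\rho_j$. For $\rho_{j+1}<|t-t_0|\le\rho_j$, we conclude that
$$|\Psi(t)-\Psi(t_0)-\xi(t-t_0)|\le10\delta_j\rho_j^2\le40\delta_j(t-t_0)^2.$$
This is (19), and Theorem 3 is proved.

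**Example 3.** The interval in (18) cannot be replaced by the point $t_0$. For $\Psi(t)=Q(t)=t+(t-\frac12)|t-\frac12|$, symmetry gives $T_nQ(\frac12)=Q(\frac12)$ for all $n$, although (19) fails at $\frac12$.

The other three polynomials of [3] do not use one or both bounds of the distribution. Let $\theta_0=1$ if the lower bound is not used and $\theta_0=0$ otherwise, and define $\theta_1$ likewise for the upper bound. With $\theta=\theta_0+\theta_1\in\{1,2\}$ and $m=n+1-\theta$, these polynomials are
$$\mathcal B_n(\Phi,t)=\sum_{i=0}^m\Phi(x_{(i+\theta_0)})p_{m,i}(t).\tag{20}$$
For them we redefine
$$Df=t(1-t)f''+(\theta_0-\theta t)f',\qquad\mu_k=k(k+\theta-1),\qquad c_j=\frac1{j!\,(n+1)_j}.$$
Let $W^1$ be the domain of the closure in $C[0,1]$ of $D$ acting on polynomials. Define $W^r$, $L_r$ and $R_{n,r}$ from these objects as before. Again $C^{2r}[0,1]\subset W^r$.

**Theorem 4.** *Consider the polynomial (20).*

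*(a) Let $m,r\ge1$, $\Psi\in W^r$ and $g=L_r\Psi$. The equation $rm\,y-Dy=r(n+r)g$ has exactly one solution $y\in W^1$, and (7) and (8) hold with $\varepsilon=\frac{m+r+1}{(m+1)(r+1)}$.*

*(b) Let $\Psi$ be integrable, $0<t_0<1$ and $\beta>0$. There is a constant $\kappa$ such that $E_F\{\mathcal B_n(\Phi,t)\}=\Psi(t)+\kappa/n+o(1/n)$ uniformly for $|t-t_0|\le\beta/\sqrt n$ if and only if (19) holds for some $\xi$ and $\gamma$. In that case $\kappa=t_0(1-t_0)\gamma+(\theta_0-\theta t_0)\xi$.*

**Proof.** The expectation of (20) is $M_m\Psi$, where $M_kf=\sum_{i=0}^kp_{k,i}\,Ef(V_{k,i})$. Here $V_{k,i}$ has the beta distribution with parameters $i+\theta_0$ and $k-i+\theta_1$, and a zero parameter means a unit mass at the corresponding endpoint. Since $EV_{k,i}^j=(i+\theta_0)_j/(k+\theta)_j$, Newton's interpolation formula in $i$ gives
$$M_kt^j=\sum_{l=0}^ja_lt^l,\qquad a_l=\binom jl\frac{k(k-1)\cdots(k-l+1)\,(\theta_0+l)_{j-l}}{(k+\theta)_j}.$$
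Also $Dt^l=l(l-1+\theta_0)t^{l-1}-\mu_lt^l$. The coefficients of $t^l$ in $DM_kt^j$, $M_kDt^j$ and $\mu_k(M_{k-1}-M_k)t^j$ are therefore $a_l$ times, respectively,
$$(j-l)(k-l)-\mu_l,\qquad(j-l)(k+j+\theta-1)-\mu_j,\qquad(k-l)(k+j+\theta-1)-\mu_k.$$
All three numbers equal $jk-l(k+j+\theta-1)$. So $M_k$ satisfies (T2) and (T3) on polynomials.

Relation (T2) extends to integrable functions, because it involves only finitely many moments and endpoint values, and these can be matched by a polynomial. Moreover, $M_k$ is positive, $M_k1=1$ and $M_kt^j\to t^j$, so $M_kf\to f$ in $C[0,1]$. Finally, $D$ is closable: if $f_j\to0$ and $Df_j\to f$ for polynomials $f_j$, then (T2) and (T3) give $M_kf=0$ for all $k\ge1$, whence $f=0$. (For $\theta=0$, the same computation gives (T1)–(T4) for $T_k=M_{k+1}$.)

(a) Use the proof of (7) with $M_k$ and $m$ in place of $T_k$ and $n$, and with $\tau_j=j(n+j)$. The bracket in (10) becomes
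$$(k-m)(k+\theta-1)-(k+j+\theta-1)(k-m-j)=\tau_j.$$
We also have $c_{j-1}=\tau_jc_j$ and $\tau_r-\mu_r=rm$. Hence (9), (12) and (13) remain valid, and $P$ is positive.

Only the computation of its norm changes. Since $\mu_k\le k(k+1)$, the sum evaluated in (11) gives $\|A_r\|\ge\frac1{(r+1)(m+1)}$. Applying (13) to the constant 1, we get $\|P\|=1-rm\|A_r\|\le\varepsilon$. Existence, uniqueness and (14) follow as before.

(b) By (12), $M_mp=p+Dp/(n+1)+O(n^{-2})$ for every polynomial $p$. If (19) holds, apply this to its quadratic part and to $(t-t_0)^2$, and estimate the rest as in Theorem 3. This gives the expansion with the stated $\kappa$.

For the converse, subtract a multiple of $(t-t_0)^2$ to make $\kappa=0$. The averages $v_m$, formed with $M_k$, again satisfy $v_m-\Psi=o(1/m)$ and $Dv_m=o(1)$ on an interval about $t_0$ of radius comparable to $m^{-1/2}$. In the variable
$$x=\int_{t_0}^tu^{-\theta_0}(1-u)^{-\theta_1}\,du,$$
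the operator $D$ is $d^2/dx^2$ multiplied by a positive continuous function. The tangent argument of Theorem 3, carried out in $x$, gives $\Psi=\Psi(t_0)+\xi_*x+o(x^2)$ for some $\xi_*$. As $x$ is a smooth function of $t$, (19) follows. Theorem 4 is proved.

## 3. Final remarks

Identity (14) holds pointwise, and $P$ is a combination of the $T_k$ with positive coefficients of sum $\varepsilon$. So the estimates are not tied to the uniform norm. For the polynomial (1), let $w$ be continuous and concave on $[0,1]$ and positive inside. Jensen's inequality gives $T_kw\le w$, and hence (8) holds with the same factors in the norm $\sup_{0<t<1}|f(t)|/w(t)$. The choice $w(t)=t(1-t)$ measures the remainder on the scale of the leading bias term, up to the endpoints.

Since $\varepsilon<\frac1{n+1}+\frac1{r+1}$, formula (7) determines the remainder with a relative error that tends to zero as $n$ and $r$ both grow, uniformly over $\Psi\in W^r$.

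The optimality of the constants and the description by the modulus $\omega$ have been proved for the polynomial (1) only. The one-point criteria concern the first-order expansion at interior points.
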